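\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\head}[1]{\par\smallskip\noindent\textbf{\emph{#1}}}
\newcommand{\done}{\hfill$\blacksquare$\par\smallskip}

\title{\LARGE \bf Impulse-Returning Walls for Admittance Control in Convex Workspaces: Convergence with Passive Linear Humans, and a Converse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An admittance-controlled robot that obeys workspace constraints is nonlinear. Passivity then no longer ensures convergence, that is, a motion which eventually does not depend on the initial conditions. This paper determines what the robot should do at the boundary to be convergent with every passive, finite-dimensional, linear time-invariant human: the wall should give back all the impulse it absorbs. This law is shown to be safe and convergent in any convex workspace that moves at bounded speed. For a fixed box and a diagonal admittance, it is the only such law among causal laws that are inactive and memoryless in the interior and do not deflect head-on impacts sideways. The law can remember a push for arbitrarily long, and long memory is unavoidable. No time-invariant robot with fading memory, bounded speed under bounded force, and a bounded nonconstant static deflection is convergent with all these humans. Finally, for a moving box and a human with no mass at the contact point, a smooth version is implemented without knowledge of the robot dynamics, assuming a nonsingular Jacobian and no torque limit.
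\end{abstract}

\section{INTRODUCTION}\label{sec1}

In physical human-robot collaboration (pHRC), a robot has to yield to its partner and stay inside a prescribed workspace. It should also be predictable: the same human effort should lead to the same motion, however the task began. Sun \emph{et al.} \cite{sun} pursue these three goals by combining admittance control, a time-varying integral barrier Lyapunov function and fixed-time neural tracking. They treat the human force as a given signal, and their controller is defined only while the admittance reference stays in the workspace. However, a human arm reacts to the motion of the robot, and it can push the reference through a wall. This raises the question of what the robot should do at the wall if the coupled system is to forget its initial conditions.

Without constraints, the answer is passivity. Colgate and Hogan \cite{colgate} showed that it characterizes the linear robots that are stable with every passive environment. In a linear system, asymptotic stability of the rest position makes all responses to the same input converge to each other. Converse passivity theorems for general input-output maps are given in \cite{khong}.

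Constraints are commonly enforced with barrier Lyapunov functions \cite{tee} or control barrier functions \cite{alyaseen}. Recent work combines barriers with adaptive or variable impedance \cite{lawan,barjini} and makes variable impedance passive \cite{muhlbauer}. The properties certified are invariance, bounded tracking error or an energy balance. None of these excludes two different steady responses to one input, which is a classical phenomenon in oscillators with stops \cite{shaw}. Section \ref{sec4} shows that it occurs for the admittance parameters of \cite{sun}, with a perfectly inelastic wall and a force below 50 N.

Independence from initial conditions is studied in the theory of convergent systems \cite{pavlov} and of incremental passivity \cite{zames}. Monotonicity gives convergence for mechanical systems with velocity constraints \cite{leine}. A position constraint is not monotone between force and velocity, and the usual stability multipliers do not preserve incremental positivity \cite{kulkarni}. The wall law used below comes from another field. It is the gluey contact of Maury \cite{maury} and Lefebvre \cite{lefebvre}, which models lubricated particles. Our convergence estimate follows the idea of Levinson \cite{levinson} for an oscillator with a linear spring and position-dependent damping. The main new results are the two converse theorems.

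Throughout, a passive human is finite-dimensional, linear and time-invariant. The contributions are as follows:
\begin{enumerate}
\item Compared with the barrier designs above, the proposed admittance is convergent with every passive human, for every locally bounded effort and every convex workspace moving at bounded speed (Theorem 1). A variant converges exponentially with sufficiently damped mass-spring-damper humans (Theorem 2).
\item Compared with the unconstrained theory \cite{colgate}, which allows a whole class of robots, the constrained problem has exactly one solution. This is proved for a diagonal admittance in a fixed box, or in a convex body with a head-on axis. It holds among causal laws that are inactive and memoryless in the interior and do not deflect head-on impacts (Theorem 3).
\item For arbitrary time-invariant controllers that keep the speed bounded under bounded forces, fading memory and a bounded nonconstant static deflection rule out convergence with some one-mode passive human (Theorem 4).
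\item For a moving box, the design is implemented on a robot with unknown dynamics, with a fixed time to any prescribed tracking accuracy (Theorem 5). This assumes a nonsingular Jacobian, no torque limit and no human mass at the contact point.
\end{enumerate}

Section \ref{sec2} gives the models and the problem. Section \ref{sec3} contains the design and the proofs, Section \ref{sec4} an example, and Section \ref{sec5} the conclusions.

\section{Problem Formulations and Preliminaries}\label{sec2}

\subsection{Robot Dynamic Model}
As in \cite{sun}, the robot is non-redundant with a known nonsingular Jacobian. Its Cartesian dynamics are
\begin{equation}\label{robot}
M_x\ddot x+C_x\dot x+G_x+F_x=u+f,\qquad x\in\R^n,
\end{equation}
where $u$ is the control force and $f$ is the measured human force. The coefficients are unknown continuous functions of $(x,\dot x)$, and $M_x$ is symmetric positive definite. Until Section \ref{sec3d}, we identify $x$ with the admittance reference.

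\subsection{Admittance Control}
Let $M_a,D_a,K_a$ be symmetric positive definite. The admittance with a wall reaction $\lambda$ is
\begin{equation}\label{adm}
M_a\ddot x+D_a\dot x+K_ax=f+f_d-\lambda,
\end{equation}
where $f_d=M_a\ddot x_d+D_a\dot x_d+K_ax_d$ for a desired trajectory $x_d\in C^2$. We write $Z_a(s)=M_as+D_a+K_a/s$. Positions are locally Lipschitz. Velocities may jump, so second-order equations are understood in the sense of distributions.

\subsection{Human Model}
A \emph{passive human} applies $f=f_0-Z_h\dot x$. The \emph{effort} $f_0$ is measurable and locally bounded, and $Z_h(s)$ is a real rational positive real matrix. The choice $Z_h=0$ is allowed. Extracting the poles at $0$ and $\infty$ and applying the positive real lemma \cite{anderson} gives the model
\begin{equation}\label{human}
\begin{aligned}
f&=f_0-M_h\ddot x-D_h\dot x-K_hx-C_h\chi,\\
\dot\chi&=A_h\chi+B_h\dot x .
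\end{aligned}
\end{equation}
Here $M_h,K_h$ are symmetric positive semidefinite, $A_h$ is invertible, and for all vectors $\zeta$ and $x$,
\begin{equation}\label{kyp}
\zeta^T(A_h\zeta+B_hx)\le x^T(C_h\zeta+D_hx).
\end{equation}

\subsection{Problem Formulation}
\emph{Assumption 1}: The workspace $\Omega(t)\subset\R^n$ is nonempty, closed and convex. It is locally Lipschitz in $t$ for the Hausdorff distance.

The box $|x_i|\le k_{c_i}(t)$ of \cite{sun} is an example. The normal cone at $x\in\Omega$ is
\[
N_\Omega(x)=\{\nu:\nu^T(y-x)\le0\text{ for all }y\in\Omega\}.
\]

\emph{Definition 1}: A robot is \emph{convergent} with a human if any two coupled motions whose efforts agree from some time on satisfy $x(t)-x'(t)\to0$. It is \emph{universally convergent} if it is convergent with every passive human.

No uniform rate is required. The objective is to choose $\lambda$ so that $x(t)\in\Omega(t)$, $\lambda=0$ away from the walls, and the robot is universally convergent. We use the following existence result.

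\head{Lemma 1} \cite{edmond}: Let $S(t)$ satisfy Assumption 1, let $L$ be a matrix, and let $b$ be measurable and locally bounded. For each $X(0)\in S(0)$, the inclusion
\[
\dot X\in LX+b(t)-N_{S(t)}(X)
\]
has a unique locally absolutely continuous solution on $[0,\infty)$ with $X(t)\in S(t)$. This solution is locally Lipschitz.

\section{Control Design and Stability Analysis}\label{sec3}
We first design the wall law and prove convergence. We then prove the two converse theorems, and finally treat unknown dynamics.

\subsection{Impulse-Returning Walls}
Design the reaction as
\begin{equation}\label{hard}
\lambda=\dot\nu,\qquad \nu\in N_{\Omega(t)}(x).
\end{equation}
For an ordinary wall, the force lies in the normal cone. In (\ref{hard}), the accumulated impulse does.

A box with positive $k_{c_i}\in C^2$ also has a smooth version. Let $\beta\in C^3(-1,1)$ be convex, zero on a given interval $[-r_0,r_0]$, and tend to $\infty$ at $\pm1$. Set
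\begin{equation}\label{soft}
\lambda=\dot\nu,\quad \nu=\nabla_x\phi,\quad \phi(t,x)=\sum_{i=1}^n\beta\Big(\frac{x_i}{k_{c_i}(t)}\Big).
\end{equation}

Let $M=M_a+M_h$, $D=D_a+D_h$, $K=K_a+K_h$ and $g=f_0+f_d$. Define
\[
\zeta=A_h^{-1}(\chi-B_hx),\qquad p=M\dot x+Dx+C_h\zeta+\nu .
\]
Since $\dot\zeta=\chi$, the coupled system (\ref{adm}), (\ref{human}) is equivalent to
\begin{equation}\label{first}
\begin{aligned}
M\dot x&=p-Dx-C_h\zeta-\nu,\\
\dot p&=g-Kx,\qquad \dot\zeta=A_h\zeta+B_hx .
\end{aligned}
\end{equation}
Writing $\Delta$ for the difference of two solutions, select
\[
V=\tfrac12\Delta x^TM\Delta x+\tfrac12\Delta p^TK^{-1}\Delta p+\tfrac12|\Delta\zeta|^2 .
\]

\head{Theorem 1}: Consider any passive human and the law (\ref{hard}) under Assumption 1, or the law (\ref{soft}).

(i) Each initial state $(x,p,\zeta)$ with $x(0)\in\Omega(0)$ gives a unique global solution, and $x(t)\in\Omega(t)$. For (\ref{soft}), this holds with the open box. The reaction vanishes in the interior of $\Omega(t)$ for (\ref{hard}), and wherever all $|x_i|<r_0k_{c_i}$ for (\ref{soft}).

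(ii) Two solutions with the same effort satisfy
\begin{equation}\label{diss}
\dot V\le-\Delta x^TD_a\Delta x ,
\end{equation}
and the robot is universally convergent.

(iii) For fixed walls and $x_d=0$, the robot is also passive from $f$ to $\dot x$, with storage $\frac12\dot x^TM_a\dot x+\frac12x^TK_ax$.

\head{Proof}: (i) For (\ref{hard}), apply Lemma 1 to $X=(M^{1/2}x,p,\zeta)$, with the first component constrained to $M^{1/2}\Omega(t)$.

For (\ref{soft}), the system (\ref{first}) is an ordinary differential equation, locally Lipschitz in the state. On a bounded time interval $x$ is bounded, hence so are $p$ and $\zeta$. Also $\partial_t\phi=-\sum_i\nu_ix_i\dot k_{c_i}/k_{c_i}$. On that interval, therefore,
\begin{equation}\label{phidot}
\dot\phi\le-\nu^TM^{-1}\nu+c|\nu|\le c'
\end{equation}
for some constants $c,c'$. Thus $x$ stays away from the walls and the solution continues. In both cases $\nu=0$ in the stated region.

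(ii) Normal cones and gradients of convex functions are monotone, so $\Delta x^T\Delta\nu\ge0$. From (\ref{first}),
\[
\begin{aligned}
\dot V={}&\Delta x^T(\Delta p-D\Delta x-C_h\Delta\zeta-\Delta\nu)-\Delta p^T\Delta x\\
&+\Delta\zeta^T(A_h\Delta\zeta+B_h\Delta x),
\end{aligned}
\]
and (\ref{kyp}) gives (\ref{diss}).

More generally, let the right sides of the two systems differ by an additional term $d(t)$ with $\int_0^\infty|d|\,dt<\infty$. This includes efforts that agree from some time on. Then
\[
\dot V\le-\Delta x^TD_a\Delta x+c|d|\sqrt V .
\]
Hence $V$ is bounded and $Q=\Delta x^TM\Delta x$ is integrable. The first line of (\ref{first}) and monotonicity give $\dot Q\le c'(1+|d|)$. If $Q(t_j)\ge2\epsilon>0$ along a sequence $t_j\to\infty$, then for large $j$ we have $Q\ge\epsilon$ on an interval of fixed length ending at $t_j$. This contradicts integrability, so $\Delta x\to0$.

(iii) Take $Z_h=0$ and now let $\Delta x(t)=x(t+h)-x(t)$. The walls are fixed, so again $\Delta x^T\Delta\nu\ge0$, and
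\[
\tfrac{d}{dt}\,\tfrac12\Delta x^TM_a\Delta x\le\Delta x^T(\Delta p-D_a\Delta x).
\]
Integrate, divide by $h^2$ and let $h\to0$. By dominated convergence, for almost all $t_1<t_2$,
\[
\big[\tfrac12\dot x^TM_a\dot x\big]_{t_1}^{t_2}\le\int_{t_1}^{t_2}\dot x^T(f-K_ax-D_a\dot x)\,dt ,
\]
which is the passivity inequality. \done

\head{Remark 1}: On one axis with a fixed wall, the robot stops on arrival and stores its momentum in $\nu$. It then integrates the net force and leaves when $\nu$ is back at zero. The wall is therefore adhesive. If an unconstrained motion eventually stays in $\Omega(t)$, it solves (\ref{first}) with $\nu=0$, so the robot converges to it.

If the human is known to be damped, the stored impulse can be allowed to leak away:
\begin{equation}\label{leak}
\lambda=\dot\nu+\varepsilon\nu,\qquad\varepsilon>0,
\end{equation}
with $\nu$ as in (\ref{hard}) or (\ref{soft}).

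\head{Theorem 2}: Let $Z_h=M_hs+D_h+K_h/s$ with symmetric positive semidefinite coefficients, and let $D_\varepsilon=D-\varepsilon M$ be positive definite. Under (\ref{leak}), motions exist globally and stay in $\Omega(t)$. Two motions with the same effort converge exponentially, at a rate that depends only on $M,D,K,\varepsilon$.

\head{Proof}: Define $r$ by $\dot r+\varepsilon r=x$, $r(0)=0$, and put $\gamma=M\ddot r+D\dot r+Kr+\nu$. The coupled system becomes
\[
M\dot x=\gamma-D_\varepsilon\dot r-Kr-\nu,\qquad\dot\gamma=g-\varepsilon\gamma .
\]
Existence and safety follow as in Theorem 1. Select
\[
W=\tfrac12\Delta x^TM\Delta x+\tfrac12\Delta r^T(K+\varepsilon D_\varepsilon)\Delta r .
\]
Using $\Delta x=\Delta\dot r+\varepsilon\Delta r$ and monotonicity, we have
\[
\begin{aligned}
\dot W&\le-\Delta\dot r^TD_\varepsilon\Delta\dot r-\varepsilon\Delta r^TK\Delta r+\Delta x^T\Delta\gamma\\
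&\le-c_1W+c_2|\Delta\gamma(0)|e^{-\varepsilon t}\sqrt W ,
\end{aligned}
\]
where $c_1,c_2>0$ depend only on $M,D,K,\varepsilon$. Hence $\sqrt W$ decays exponentially. \done

\subsection{Uniqueness of the Wall Law}
\emph{Assumption 2}: $M_a,D_a,K_a$ are diagonal and $x_d=0$. The workspace $\Omega$ is fixed, compact and convex, with $0\in\inte\Omega$. At the two points where the first coordinate axis $\R e_1$ meets $\partial\Omega$, the normal cone is a ray along that axis.

Centred coordinate boxes and balls satisfy the geometric condition. A \emph{contact law} is a set of motions $(f,x)$ on $[0,\infty)$, with $f$ measurable and locally bounded, $x(t)\in\Omega$ and $x(0)\in\inte\Omega$, that has the three properties below. A \emph{piece} is the restriction of a motion to a compact interval at whose ends $x\in\inte\Omega$.

(C1) \emph{No action or memory in the interior.} While $x\in\inte\Omega$, (\ref{adm}) holds with $\lambda=0$. Pieces may be shifted in time and joined, finitely or infinitely often, by interior arcs with matching positions and velocities.

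(C2) \emph{Causality.} Every interior initial state and every force give a motion. If the force is changed after some time, the motion up to that time has a continuation.

(C3) \emph{No sideways deflection.} A robot launched along the first axis with $f=0$ stays on that axis.

A contact law may bounce, stick, slide with friction or use any memory during a contact. By Theorem 1(i), (\ref{hard}) is a contact law. For a piece on $[0,\ell]$, the absorbed impulse is
\begin{equation}\label{Lam}
\Lambda(t)=\int_0^t(f-K_ax)\,dt'-\big[D_ax+M_a\dot x\big]_0^t .
\end{equation}
It is bounded and vanishes near $0$. The reaction $\lambda=\dot\Lambda$ is supported on the contact times. Call a vector $w$ \emph{inward} at $x$ if $x+\eta w\in\inte\Omega$ for some $\eta>0$.

The next lemma is the main step. In periodic motion, a passive human can imitate any even symmetric convolution kernel, although such a kernel is not causal.

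\head{Lemma 2}: Let a piece on $[0,\ell]$ have at least one contact. Suppose that $H:\R\to\R^{n\times n}$ is smooth, that $H(t)=H(-t)=H(t)^T$, and that $w=H*\lambda$ is inward at $x(t)$ at every contact time. Then the contact law is not universally convergent.

\head{Proof}: \emph{Step 1: a periodic motion.} Take $P>2\ell$ and $\omega=2\pi/P$. Close the piece by a smooth interior arc to obtain a $P$-periodic motion, using (C1). Modify $H$ outside $[-\ell,\ell]$ so that it is smooth, even, symmetric, $P$-periodic and of mean zero. Periodic convolution extends $w$ from $[0,\ell]$ to a continuous periodic function.

Every vector is inward at an interior point, so $w(t)$ is inward at $x(t)$ for all $t$. By convexity and a finite cover of one period, there are $\eta_0,\epsilon>0$ such that
\begin{equation}\label{inside}
x(t)+\eta\tilde w(t)\in\inte\Omega\quad\text{for all }t
\end{equation}
whenever $0<\eta\le\eta_0$ and $\|\tilde w-w\|_\infty\le\epsilon$.

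\emph{Step 2: approximation by modes.} Since $\Lambda$ is bounded, the Fourier coefficients of $\lambda$ satisfy $\sum_j|\lambda_j|^2/(1+j^2)<\infty$. By the Cauchy--Schwarz inequality, a Fourier multiplier $(m_j)$ maps $\lambda$ to a function whose supremum norm is at most a constant times
\begin{equation}\label{norm}
\Big(\sum_j(1+j^2)\|m_j\|^2\Big)^{1/2}.
\end{equation}

The multiplier of $H$ is real, symmetric, even in $j$, rapidly decreasing and zero at $j=0$. Truncate it and diagonalize its coefficients. This approximates it in (\ref{norm}) by finitely many terms $c_lb_lb_l^T$, each acting at a pair of harmonics $\pm j_l$, with $j_l\ge1$, $c_l\in\R\setminus\{0\}$ and $b_l\in\R^n$. For $\sigma>0$ define
\[
\Gamma_1(s)=\sum_l\frac{\sigma\,b_lb_l^T}{s^2+\sigma^2s+\omega_l^2},\qquad
\omega_l^2=(j_l\omega)^2+\frac{\sigma}{c_l}.
\]
As $\sigma\to0$, term $l$ tends to $c_lb_lb_l^T$ at $s=\pm ij_l\omega$. At every other harmonic $s=ij\omega$ it is $O(\sigma/(1+j^2))$. Hence the truncation and $\sigma$ can be fixed so that all $\omega_l^2>0$ and $\|\Gamma_1\lambda-w\|_\infty\le\epsilon/2$.

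\emph{Step 3: a passive human.} Put
\[
\Gamma(s)=\eta\Gamma_1(s)+\frac{M_0^{-1}}{(s+a)^2},\quad
M_0^{-1}=M_a^{-1}-\eta\sigma\sum_lb_lb_l^T .
\]
For small $\eta>0$, $M_0$ is positive definite. With $E=[I,b_1,b_2,\dots]$ we have $\Gamma=E(\mathbf Ms^2+\mathbf Ds+\mathbf K)^{-1}E^T$, where
\[
\begin{aligned}
\mathbf M&=\operatorname{diag}\big(M_0,\ (\eta\sigma)^{-1}I\big),\\
\mathbf D&=\operatorname{diag}\big(2aM_0,\ (\sigma/\eta)I\big),\\
\mathbf K&=\operatorname{diag}\big(a^2M_0,\ (\eta\sigma)^{-1}\operatorname{diag}(\omega_l^2)\big).
\end{aligned}
\]
By construction, $E\mathbf M^{-1}E^T=M_a^{-1}$. Choose $\eta\le\eta_0$ small, and then $a$ large, so that
\[
\begin{gathered}
E\mathbf D^{-1}E^T\prec D_a^{-1},\qquad E\mathbf K^{-1}E^T\prec K_a^{-1},\\
\|\eta^{-1}\Gamma\lambda-w\|_\infty\le\epsilon .
\end{gathered}
\]
The last choice is possible because the norm (\ref{norm}) of $(s+a)^{-2}$ tends to zero as $a\to\infty$. Schur complements give
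\begin{equation}\label{schur}
\mathbf M\succeq E^TM_aE,\ \ \mathbf D\succ E^TD_aE,\ \ \mathbf K\succ E^TK_aE .
\end{equation}

Let $\re s\ge0$ and $s\ne0$. The matrix $\mathbf Z=\mathbf Ms+\mathbf D+\mathbf K/s$ has a positive definite Hermitian part. So does $s\Gamma=E\mathbf Z^{-1}E^T$, which is therefore invertible. Define
\[
Z_h=(s\Gamma)^{-1}-Z_a .
\]
For $v\in\mathbb C^n$ put $\xi=\mathbf Z^{-1}E^T(s\Gamma)^{-1}v$. Then $E\xi=v$, and (\ref{schur}) gives
\[
\re v^*Z_hv=\re\xi^*(\mathbf Z-E^TZ_aE)\xi\ge0 .
\]
Thus $Z_h$ is positive real. It is proper because $s^2\Gamma\to M_a^{-1}$ as $s\to\infty$, and its only pole in $\re s\ge0$ is at $0$. In (\ref{human}), therefore, $M_h=0$ and $A_h$ is Hurwitz.

\emph{Step 4: two responses.} Let $f_0=f+Z_h\dot x$, computed from (\ref{human}) with the periodic state $\chi$. This effort is bounded and periodic, and $x$ is a coupled motion for it. Since $\Gamma^{-1}x=f_0-\lambda$, the periodic response of the unconstrained coupled system to $f_0$ is $y=x+\Gamma\lambda$. By (\ref{inside}), $y$ stays in $\inte\Omega$, so it is also a motion of the contact law. The two periodic motions differ because $x$ touches the boundary. Hence they do not converge. \done

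\head{Theorem 3}: Under Assumption 2, (\ref{hard}) is the only universally convergent contact law satisfying (C1)--(C3).

\head{Proof}: Consider any universally convergent contact law. We first determine its head-on impacts, and then use them to test all other contacts.

\emph{Step 1: head-on impacts.} Let $m,b,k$ be the first diagonal entries of $M_a,D_a,K_a$, and let $\bar xe_1\in\partial\Omega$ with $\bar x>0$. Launch the robot along the axis with $f=0$, so that it first reaches the boundary at $\bar xe_1$, at time $0$ and with speed $v>0$. Put
\[
\rho=\bar x-x_1,\qquad t_1=\inf\{t>0:\rho(t)>0\}.
\]
Convergence to the zero motion, with $Z_h=0$, shows that $t_1<\infty$.

Take $t$ slightly larger than $t_1$ with $\rho(t)>0$. The piece ending at $t$ touches the boundary only at $\bar xe_1$, and its total impulse is $Je_1$ for some $J$. If $J\ne0$, the constant kernel $H=-JI$ gives the inward vector $-J^2e_1$, contrary to Lemma 2. So $J=0$. By (\ref{Lam}), at all such times,
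\begin{equation}\label{gap}
m\dot\rho+b\rho=k\int_0^tx_1\,dt'-mv .
\end{equation}

Let $\tau_v=mv/(k\bar x)$. If $t_1<\tau_v$, the right side of (\ref{gap}) is negative near $t_1$. Then $\rho e^{bt/m}$ decreases wherever it is positive, so it cannot leave zero. This contradicts the definition of $t_1$.

Hence $t_1\ge\tau_v$, and the right side of (\ref{gap}) is positive just after $t_1$. There, $\rho$ stays positive once it is positive. It follows that $\rho>0$ on an interval $(t_1,t_1+\delta)$. The departure speed is $v_+=k\bar x(t_1-\tau_v)/m$, and the reaction along the axis is
\[
\lambda_1=mv\,\delta_0-k\bar x\,\mathbf 1_{[0,t_1]}+mv_+\delta_{t_1},
\]
where $\delta_0,\delta_{t_1}$ are Dirac masses.

Suppose that $v_+>0$. For large $R$ the masses at the ends dominate, so both numbers $I_\pm=\int e^{\pm Rt}\lambda_1(dt)$ are positive. The kernel $H(t)=-2\cosh(Rt)I$ then gives
\[
(H*\lambda)(t)=-(e^{Rt}I_-+e^{-Rt}I_+)\,e_1 ,
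\]
which is inward. Lemma 2 excludes this. Therefore $t_1=\tau_v$, and the absorbed impulse is $\Lambda_ve_1$, where
\begin{equation}\label{probe}
\Lambda_v(t)=(mv-k\bar xt)\,\mathbf 1_{[0,\tau_v]}(t)\ge0 .
\end{equation}

\emph{Step 2: arbitrary pieces.} Take any piece, of duration $T$, and shift it to $I=[2T,3T]$. Let $x,\Lambda,\lambda$ refer to this piece. Let $\psi:\R\to\R^n$ be smooth with $x+\psi\in\inte\Omega$ on $I$, and let $\Psi$ be any primitive of $\psi$. We claim that
\begin{equation}\label{claim}
\langle\lambda,\Psi\rangle=\Psi(3T)^T\Lambda(3T)-\int_I\psi^T\Lambda\,dt\ge0 .
\end{equation}

Suppose not. Choose a smooth, even, symmetric $H$ that vanishes on $[-T,T]$ and equals
\[
\Psi e_1^T+e_1\Psi^T-(e_1^T\Psi)e_1e_1^T
\]
near $I$, so that $He_1=\Psi$ there. Place the impact (\ref{probe}) at time $0$, with $v$ small, and join it to the given piece by an interior arc. Let $w$ be the convolution of $H$ with the reaction of the joined piece. Because $H$ vanishes on $[-T,T]$, each of the two parts feels only the other.

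For $t\in I$,
\[
w(t)=\int\psi(t-t')\Lambda_v(t')\,dt' .
\]
As $v\to0$, $w/\int\Lambda_v$ tends uniformly to $\psi$. Hence $w$ is inward on $I$ for small $v$.

For $t\in[0,\tau_v]$, we have $w=H*\lambda$. This is a continuous function independent of $v$, and $e_1^Tw(0)=\langle\lambda,\Psi\rangle<0$. For small $v$, then, $e_1^Tw<0$ throughout the impact. By Assumption 2, $w$ is inward there too. This contradicts Lemma 2 and proves (\ref{claim}).

The constant in $\Psi$ is arbitrary, so $\Lambda(3T)=0$ and $\int_I\psi^T\Lambda\,dt\le0$. Now take $y\in\Omega$ and a continuous $\theta:I\to[0,1]$. The function $\theta(y-x)$ is a uniform limit of admissible functions $\psi$: shrink $x+\theta(y-x)$ towards the origin, subtract $x$ and smooth. Hence
\[
\int_I\theta\,(y-x)^T\Lambda\,dt\le0 .
\]
Using all $\theta$ and a countable dense set of points $y$, we obtain $\Lambda\in N_\Omega(x)$ almost everywhere. Every piece therefore obeys (\ref{hard}) with $\nu=\Lambda$.

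\emph{Step 3: arbitrary motions.} Given a motion and a time, use (C2) to switch off the force after that time. The continuation tends to $0$ by convergence with $Z_h=0$. The given initial segment thus belongs to a piece and obeys (\ref{hard}). Solutions of (\ref{hard}) are unique by Theorem 1(i), so by (C2) the two laws coincide. \done

\head{Remark 2}: The proof only compares a motion with one that eventually never touches a wall. In this class, (\ref{hard}) is therefore already forced by the weaker demand that the robot should recover every unconstrained motion that eventually keeps a positive clearance.

\subsection{Controllers with Fading Memory}
A controller outside (C1) might act before the wall is reached or keep internal states. We now describe the whole controlled robot by a time-invariant map $G$ from bounded continuous forces on $\R$ to positions. No structure is assumed apart from the following.

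\emph{Assumption 3}: For each $R$, forces bounded by $R$ produce uniformly bounded speeds. Moreover, $G$ has fading memory (cf. \cite{boyd}): for each $R,\epsilon>0$ there are $T,\delta>0$ such that, if $f,f'$ are bounded by $R$ and $|f-f'|\le\delta$ on $[t-T,t]$, then $|Gf(t)-Gf'(t)|\le\epsilon$.

For a unit vector $e$, let $X(c)=e^TG(ce)$ be the static deflection under the constant force $ce$. It is continuous by Assumption 3. It is bounded if the robot stays in a bounded workspace, and nonconstant if the robot yields in direction $e$.

\head{Theorem 4}: Let Assumption 3 hold, and let $X$ be bounded and nonconstant, or more generally not affine. Then there are a passive human
\begin{equation}\label{onemode}
Z_h(s)=\frac{\sigma s}{s^2+\alpha_1s+\alpha_0}\,ee^T,\qquad\sigma,\alpha_0,\alpha_1>0,
\end{equation}
and a continuous periodic effort for which the coupled system has two different periodic motions.

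\head{Proof}: For $a>0$ and a smooth $2\pi$-periodic function $h$, put
\[
\begin{gathered}
q_0(\theta)=X(h(\theta)+a\cos\theta)-X(h(\theta)),\\
S=\int_0^{2\pi}q_0(\theta)\sin\theta\,d\theta .
\end{gathered}
\]
Suppose that $S=0$ for all $a$ and $h$. By dominated convergence this also holds for step functions $h$. Compare $h\equiv c'$ with the function that equals $c$ on a shrinking interval at $\pi/3$ and $c'$ elsewhere. This gives
\[
X(c+a/2)-X(c)=X(c'+a/2)-X(c')
\]
for all $a,c,c'$, so the continuous function $X$ is affine. Hence $S\ne0$ for some $a,h$. Replacing $h(\theta)$ by $h(-\theta)$ reverses the sign of $S$, so we can assume that $S<0$.

Let $G_\omega$ map a scalar $2\pi$-periodic force profile, applied along $e$ with $\theta=\omega t$, to the resulting profile of $e^Tx$. By Assumption 3 and the Arzel\`a--Ascoli theorem, $G_\omega$ is a continuous compact map on the continuous periodic functions. For such a function $r$ with $\|r\|_\infty\le\delta$, define
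\[
\begin{gathered}
q_r=G_\omega(h+a\cos\theta+r)-G_\omega h,\\
\mu_r=\frac1{\pi a}\int_0^{2\pi}q_r(\theta)\exp(-i\theta)\,d\theta .
\end{gathered}
\]
By fading memory, $q_r$ is uniformly close to $q_0$ when $\omega$ and $\delta$ are small. Fix them so that $\im\mu_r>0$ for all these $r$. Both $q_r$ and $\mu_r$ are uniformly bounded.

In (\ref{onemode}) take
\[
\alpha_0=\omega^2(1+\sigma\re\mu_r),\qquad\alpha_1=\sigma\omega\im\mu_r,
\]
which are positive for small $\sigma$. At harmonic $j$, the scalar factor of $sZ_h(s)$ is
\[
\kappa_j=\frac{\sigma j^2}{j^2-1-\sigma(\re\mu_r+ij\im\mu_r)} .
\]
In particular, $\kappa_1=-1/\mu_r$.

Let $L_r$ be the multiplier that equals $\kappa_j$ for $j\ne\pm1$ and zero for $j=\pm1$. For $j\ne\pm1$ we have $\kappa_j=\sigma+O(\sigma/(1+|j|))$, uniformly in $r$. Thus $L_r$ is $\sigma I$ plus convolution with a kernel of $L^2$ norm $O(\sigma)$, and this kernel depends continuously on $\mu_r$. For small $\sigma$, the map $r\mapsto-L_rq_r$ is therefore continuous and compact, and it sends the ball $\|r\|_\infty\le\delta$ into itself. Schauder's theorem gives a fixed point $r$.

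Consider the human determined by this $r$, and the two robot motions with force profiles $h$ and $h+a\cos\theta+r$. The first harmonic of $q_r$ is $\re(a\mu_r\exp(i\theta))$, which $-sZ_h$ maps to $a\cos\theta$. The other harmonics are mapped to $-L_rq_r=r$. Hence $\Delta f=-Z_h\Delta\dot x$, so the two motions have the same effort $f_0=f+Z_h\dot x$. They differ because $\mu_r\ne0$. \done

\head{Remark 3}: One way to make the robot stop at a fixed box is to clip the admittance reference. A stable linear filter followed by clipping satisfies Assumption 3. By Theorem 4, this design is not universally convergent, even with perfect inner-loop tracking.

\subsection{Model-Free Control}\label{sec3d}
We return to (\ref{robot}). Let $x_r$ be generated by (\ref{adm}) and (\ref{soft}) from the measured force, with $x_r(0)$ in the open box, and put $\tilde x=x-x_r$. We use a funnel controller of the type introduced in \cite{berger}:
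\begin{equation}\label{funnel}
\begin{gathered}
z_1=\varrho\tilde x,\qquad z_2=\varrho\dot{\tilde x}+\frac{z_1}{1-|z_1|^2},\\
u=-\frac{z_2}{1-|z_2|^2},\qquad\varrho(t)=\varrho_0+\varrho_1(e^t-1),
\end{gathered}
\end{equation}
where $\varrho_0\ge0$ and $\varrho_1>0$.

\head{Theorem 5}: Consider (\ref{robot}), (\ref{funnel}) and a passive human with $M_h=0$. Suppose that $\varrho_0=0$ or that $\tilde x(0)=\dot{\tilde x}(0)=0$. Then every maximal solution is global, $u$ is continuous, $x_r$ stays in the box, and $|\tilde x|<1/\varrho$ for $t>0$. The controlled robot is convergent with this human.

\head{Proof}: Initially $z_1=z_2=0$. Suppose that a maximal solution ends at $t^*<\infty$. Work on $[t^*/2,t^*)$, where $\varrho$, $1/\varrho$ and $\dot\varrho$ are bounded. We have $|z_2|<1$ and
\[
\dot z_1=\frac{\dot\varrho}{\varrho}z_1+z_2-\frac{z_1}{1-|z_1|^2}.
\]
So $|z_1|$ decreases whenever it is close to $1$, and stays away from $1$. Consequently $\tilde x$, $\dot{\tilde x}$ and $\dot z_1$ are bounded.

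The human is driven by $x_r+\tilde x$. The reference and the human therefore obey (\ref{first}) with $x_r$ in place of $x$, and with the terms $-D_h\tilde x$, $-K_h\tilde x$ and $B_h\tilde x$ added to the three equations. Estimate (\ref{phidot}) still holds. It follows in turn that $\nu$, $\dot x_r$, $\dot x$, $\chi$, $f$ and $\ddot x_r$ are bounded. Hence
\[
\dot z_2=-\frac{\varrho M_x^{-1}z_2}{1-|z_2|^2}+\text{bounded terms},
\]
and $|z_2|$ also stays away from $1$. The solution remains in a compact subset of its domain, which is a contradiction.

The error bound follows from $|z_1|<1$. It makes the added terms integrable on $[0,\infty)$. The proof of Theorem 1(ii) then gives $\Delta x_r\to0$, and so $\Delta x\to0$. \done

\head{Remark 4}: Let (\ref{soft}) use walls moved inwards by $\delta>0$. With matched initial conditions and $\varrho_0=1/\delta$, the robot never leaves the true box. With $\varrho_0=0$, it is inside the true box and within $\delta$ of $x_r$ from the fixed time $\ln(1+1/(\varrho_1\delta))$ on. This time does not depend on the initial state, the robot or the human.

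\section{Analytical Example}\label{sec4}
Take one axis with the admittance of \cite{sun}: $M_a=20$, $D_a=20$, $K_a=100$. Let $x_d=0$ and $Z_h=0$, with fixed walls at $\pm0.48$ m. We compare (\ref{hard}) with an ordinary inelastic wall, which stops the robot and never pulls it.

Let $\mu=-\frac12+i\sqrt{4.75}$ be a pole of the admittance. On $[0,2)$ define
\[
\begin{aligned}
w(t)&=\frac1{\im\mu}\im\frac{e^{\mu t}}{1-e^{2\mu}}\\
&\approx0.389\,e^{-t/2}\sin(2.179t-0.297),
\end{aligned}
\]
and extend it with period $2$. This function is continuous and solves the unforced equation, except that its slope jumps by $+1$ at even times. Put
\[
\begin{aligned}
Y(t)&=(1+1.5w(0))\cos\pi t+\frac{1.5\dot w(0^+)}{\pi}\sin\pi t\\
&\approx0.927\cos(\pi t-0.464),
\end{aligned}
\]
and $X=Y-1.5w$. Then $X(0)=1$, $\dot X(0^-)=1.5$ and $\dot X(0^+)=0$.

We check that $X<1$ on $(0,2)$. Between the zeros $t\approx0.136$ and $t\approx1.578$ of $w$, we have $X\le Y<1$. Before the first zero, $Y>0.82$, $w\le0$ and $\dot w<0.88$, so
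\[
\ddot X=-\pi^2Y+1.5(\dot w+5w)<0 .
\]
After the second zero, $\dot Y>1.29$ and $|\dot w|<0.4$, so $X$ increases to $1$. Also $X>-1.6$ throughout.

The motions $0.28+0.2Y$ and $0.28+0.2X$ are therefore responses to the same force. It is a $0.5$ Hz sinusoid with mean $28$ N and amplitude about $21.5$ N. The first motion clears the wall by about $15$ mm. The second hits it at $0.3$ m/s in every cycle.

The impacting motion is locally stable. To first order, a delay of one impact delays the next by the factor
\[
\frac{\ddot X(0^+)}{1.5}\cdot\frac{\im e^{2\mu}}{\im\mu}\approx\frac{(-7.74)(-0.158)}{1.5}\approx0.82 .
\]
With (\ref{hard}), Theorem 1 shows that every motion under this force converges to the one that clears the wall.

\section{Conclusions}\label{sec5}
A wall that returns its absorbed impulse keeps an admittance safe and convergent with every passive linear time-invariant human in a moving convex workspace. Under Assumption 2 and (C1)--(C3), no other contact law is universally convergent. Under Assumption 3, neither is any robot with a bounded nonconstant static deflection.

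The price is an adhesive wall and a recovery time that can grow with the duration of a push. Known human damping allows the leaky law of Theorem 2 instead. The humans in the converse proofs are worst cases, as is usual in coupled stability theory, and are not fitted to physiological data. Nonlinear humans, nonconvex workspaces and torque limits are not treated here.

\begin{thebibliography}{99}
\bibitem{sun} Y. Sun, M. Van, S. McIlvanna, N. M. Nhat, S. McLoone, D. Ceglarek, and S. S. Ge, ``Fixed-time adaptive neural control for physical human-robot collaboration with time-varying workspace constraints,'' arXiv:2303.02456, 2023.
\bibitem{colgate} J. E. Colgate and N. Hogan, ``Robust control of dynamically interacting systems,'' \emph{Int. J. Control}, vol. 48, pp. 65--88, 1988.
\bibitem{khong} S. Z. Khong and A. van der Schaft, ``On the converse of the passivity and small-gain theorems for input-output maps,'' \emph{Automatica}, vol. 97, pp. 58--63, 2018.
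\bibitem{tee} K. P. Tee, S. S. Ge, and E. H. Tay, ``Barrier Lyapunov functions for the control of output-constrained nonlinear systems,'' \emph{Automatica}, vol. 45, pp. 918--927, 2009.
\bibitem{alyaseen} M. Alyaseen, N. Atanasov, and J. Cort\'es, ``Safe control of second-order systems with linear constraints,'' arXiv:2503.10953, 2025.
\bibitem{lawan} F. Lawan, X. Han, J. Carrasco, B. Lennox, and X. Cheng, ``Safety-critical adaptive impedance control via nonsmooth control barrier functions under state and input constraints,'' arXiv:2605.28367, 2026.
\bibitem{barjini} A. H. Barjini, M. Bahari, and J. Mattila, ``Safe physical interaction of all-electric heavy-duty robotic manipulators via control barrier functions and variable impedance control,'' arXiv:2611.21309, 2026.
\bibitem{muhlbauer} M. M\"uhlbauer \emph{et al.}, ``Passive variable impedance for shared control,'' arXiv:2604.20557, 2026.
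\bibitem{shaw} S. W. Shaw and P. J. Holmes, ``A periodically forced piecewise linear oscillator,'' \emph{J. Sound Vib.}, vol. 90, pp. 129--155, 1983.
\bibitem{pavlov} A. Pavlov, N. van de Wouw, and H. Nijmeijer, \emph{Uniform Output Regulation of Nonlinear Systems: A Convergent Dynamics Approach}. Birkh\"auser, 2006.
\bibitem{zames} G. Zames, ``On the input-output stability of time-varying nonlinear feedback systems, Part I,'' \emph{IEEE Trans. Autom. Control}, vol. 11, pp. 228--238, 1966.
\bibitem{leine} R. I. Leine and N. van de Wouw, \emph{Stability and Convergence of Mechanical Systems with Unilateral Constraints}. Springer, 2008.
\bibitem{kulkarni} V. V. Kulkarni and M. G. Safonov, ``Incremental positivity nonpreservation by stability multipliers,'' \emph{IEEE Trans. Autom. Control}, vol. 47, pp. 173--177, 2002.
\bibitem{maury} B. Maury, ``A gluey particle model,'' \emph{ESAIM Proc.}, vol. 18, pp. 133--142, 2007.
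\bibitem{lefebvre} A. Lefebvre, ``Numerical simulation of gluey particles,'' \emph{ESAIM Math. Model. Numer. Anal.}, vol. 43, pp. 53--80, 2009.
\bibitem{levinson} N. Levinson, ``On a non-linear differential equation of the second order,'' \emph{J. Math. and Phys.}, vol. 22, pp. 181--187, 1943.
\bibitem{anderson} B. D. O. Anderson and S. Vongpanitlerd, \emph{Network Analysis and Synthesis}. Prentice-Hall, 1973.
\bibitem{edmond} J. F. Edmond and L. Thibault, ``Relaxation of an optimal control problem involving a perturbed sweeping process,'' \emph{Math. Program.}, vol. 104, pp. 347--373, 2005.
\bibitem{boyd} S. Boyd and L. O. Chua, ``Fading memory and the problem of approximating nonlinear operators with Volterra series,'' \emph{IEEE Trans. Circuits Syst.}, vol. 32, pp. 1150--1161, 1985.
\bibitem{berger} T. Berger, A. Ilchmann, and E. P. Ryan, ``Funnel control of nonlinear systems,'' \emph{Math. Control Signals Syst.}, vol. 33, pp. 151--194, 2021.
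\end{thebibliography}

\end{document}
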